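# Cap Discrepancy is large in almost every direction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Beck showed that every set of $N$ points on the Sphere $\mathbb S^2$ has cap Discrepancy at least $cN^{-3/4}$, but his theorem does not say where the irregular caps are. The directed Discrepancy of Bakhshizadeh, Kamalinejad and Latifi tests only the caps with one prescribed centre. We prove that Beck's exponent survives this restriction. For every $\varepsilon>0$ and every large point set, the directed Discrepancy is at least $N^{-3/4-\varepsilon}$ in a proportion of directions that depends only on $\varepsilon$. Consequently, for any sequence of point sets and almost every fixed direction, this bound holds infinitely often. The exponent $3/4$ is optimal, and nothing is assumed about the points.

## I. Introduction

### A. Uniform distribution on the Sphere

No finite set imitates the surface measure perfectly. The theory of irregularities of distribution determines how large the error must be, but says much less about where it occurs. Location matters in computation, since an algorithm inspects only some of the test sets. We ask whether a point set can hide its unavoidable error from nearly all directions of observation.

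### B. Discrepancy

Let $\sigma$ be the normalized surface measure on $\mathbb S^2$, and $B(x,r)$ the cap with centre $x$ and geodesic radius $r$. Points are counted with multiplicity.

**Definition 1** ([2]). For a set $P$ of $N$ points and a direction $v\in\mathbb S^2$, the *directed Discrepancy* is
$$\mathrm{Dis}_v(P)=\sup_{-1\le h\le1}\left|\frac{|\{\xi\in P:\xi\cdot v\ge h\}|}{N}-\frac{1-h}{2}\right|.$$
The *cap Discrepancy* is $\mathrm{Dis}(P)=\sup_v\mathrm{Dis}_v(P)$.

**Theorem** (Beck [3, 4]). *Every $N$-point set satisfies $\int \mathrm{Dis}_v(P)^2\,d\sigma(v)\ge cN^{-3/2}$. There are $N$-point sets with $\mathrm{Dis}(P)\le CN^{-3/4}\sqrt{\log N}$.*

### C. Related works

Directed Discrepancy was introduced in [2] as the basis of an algorithm for $\mathrm{Dis}(P)$. The experiments there indicate that one special direction, the North Pole, determines the Discrepancy of the Polar Coordinates configuration. For a related configuration on parallels, [6] proves that the root mean square over all caps has the optimal order $N^{-3/4}$.

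Beck's lower bound has a short new proof in [7]. Versions with a fixed *radius* and a free centre appear in [8, 9]. These results all average a square over the centres, and a large mean square need not reflect typical behaviour. For half-planes in a disc, the counting error always has $L^2$ norm at least $cN^{1/4}$ [1], yet its $L^1$ norm can be $O(\log^2N)$ [5].

The closest results on typical behaviour concern other test sets. For every sequence in $[0,1]$, almost every anchored interval has unbounded counting error [16]. For boxes in the square, Roth's lower bound holds on a set of measure bounded below [14]. We know of no earlier result of either kind for the centres of caps.

### D. Summary of the contribution

Theorem 2 shows that for each $\varepsilon>0$ there is $\eta>0$ such that every sufficiently large set $P$ satisfies
$$\sigma\{v\in B:\mathrm{Dis}_v(P)\ge N^{-3/4-\varepsilon}\}\ge\eta\,\sigma(B)$$
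in every cap $B$ of radius at least $N^{-\eta}$. Theorem 3 deduces that for any sets $P_n$ of sizes $N_n\to\infty$,
$$\limsup_{n\to\infty}N_n^{3/4+\varepsilon}\,\mathrm{Dis}_v(P_n)=\infty\quad\text{for almost every }v.$$

A small directed Discrepancy at $v$ bounds a sum of squares of spherical harmonics at $v$. The difficulty is that the remaining directions form an arbitrary measurable set, on which the harmonics may be enormous. Theorem 1 overcomes this: if $\sum|Y_j|^2$ is small at most points, then so is $|\sum Y_j|^2$, up to a factor $N^\varepsilon$.

The proof draws on known ideas. Lemma 1 is a form of velocity averaging [12], and Lemma 2 is a multiscale variant of Córdoba's maximal inequality [10]. Continuation of eigenfunctions along complexified geodesics is used, for instance, in [17]. Lemmas 8 and 9 are in the spirit of the pruning and high–low method of [13]. The last step of Theorem 2 is a local version of the Cassels–Montgomery positivity argument [15].

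### E. Organization of the paper

Section II proves the estimate for spherical harmonics. Section III applies it to directed Discrepancy, and Section IV concludes.

## II. A local estimate for spherical harmonics

### A. Background

Write $a_rf(x)$ for the average of $f$ over $B(x,r)$, $L_j$ for the Legendre polynomial, and $\Pi_j$ for the projection onto harmonics of degree $j$. We regard harmonics as homogeneous polynomials on $\mathbb C^3$, where the dot product is bilinear.

For $f$ of degree $j$, Schur orthogonality gives
$$\int_{SO(3)}f(O\xi)\overline{f(O\xi')}\,dO=L_j(\xi\cdot\overline{\xi'})\,\|f\|_2^2,\tag{1}$$
and the corresponding integral for two different degrees vanishes. By analytic continuation, this holds on the whole quadric $\{z\in\mathbb C^3:z\cdot z=1\}$.

The generating function of the $L_j$ gives
$$L_j(\cos t)=\sum_{n=0}^j\alpha_n\alpha_{j-n}e^{i(j-2n)t},\qquad\alpha_n=4^{-n}\binom{2n}{n}\asymp(1+n)^{-1/2}.\tag{2}$$
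The same formula holds for $L_j'(\cos t)$, with $j-1$ in place of $j$ and $(2n+1)\alpha_n$ in place of $\alpha_n$. From (2),
$$L_j(\cosh y)\asymp e^{jy}(1+jy)^{-1/2}\qquad(0\le y\le2).\tag{3}$$

A *frame* is a pair $g=(x,\omega)$ of orthogonal unit vectors, with *base* $x$. The space $\Omega$ of frames carries the invariant probability measure $dg=d\sigma(x)\,d\omega$. Let $\Omega_U$ denote the frames based in $U$. The geodesic flow $g\mapsto g_t$ preserves $dg$, and $g_t$ has base $x_t=x\cos t+\omega\sin t$.

Let $\partial$ be differentiation in the angle of $\omega$. Let $R_s$ be the average over rotations of $\omega$ through angles in $[-s,s]$. For a fixed real polynomial $\beta$, put
$$A^\beta_\ell f(g)=\int_{-1}^1f(x_{\ell u})\beta(u)\,du.$$
We write $A_\ell$ when $\beta=1/2$.

**Lemma 1.** *If $f$ has degree $k$ and $0<\ell\le1$, then*
$$\|A_\ell^\beta f\|_2\lesssim(1+k\ell)^{-1/2}\|f\|_2,\qquad\|\partial A_\ell^\beta f\|_2\lesssim(k\ell)^{1/2}\|f\|_2.$$

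*Proof.* Let $\|f\|_2=1$. The Fourier transform of $\beta1_{[-1,1]}$ at $s$ is $O((1+|s|)^{-1})$. So (1) and (2) give
$$\|A_\ell^\beta f\|_2^2\lesssim\sum_n\alpha_n\alpha_{k-n}(1+\ell|k-2n|)^{-2}.$$
The coefficients $\alpha_n\alpha_{k-n}$ sum to $1$, and they are $O(1/k)$ when $|k-2n|\le k/2$. This proves the first bound.

The derivative of $f(x_t)$ in the angle of $\omega$ is $\sin t$ times the derivative of $f$ normal to the geodesic. Differentiating (1) normally in both variables gives
$$\|\partial A^\beta_\ell f\|_2^2=\iint b(t)b(t')L_k'(\cos(t-t'))\,dt\,dt',\qquad b(t)=\frac{\sin t}{\ell}\,\beta(t/\ell)1_{|t|\le\ell}.$$
The Fourier coefficients of $L_k'(\cos t)$ are $O(k)$ and $\int b^2\lesssim\ell$, so Parseval's identity gives the second bound. ∎

A Nikodym maximal inequality normally loses a logarithm. The next Lemma shows that averaging over many lengths removes this loss.

**Lemma 2.** *Let $0<\delta\le1/2$, and let $\ell_i=2^i\ell_0\le1$ and $s_i\ge\delta$ for $1\le i\le m$. For bounded measurable $f$,*
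$$\int\sup_\omega\Big|\frac1m\sum_{i=1}^mR_{s_i}A_{\ell_i}f(x,\omega)\Big|^2d\sigma(x)\lesssim\Big(1+\frac{\log(1/\delta)}m\Big)\|f\|_2^2.$$

*Proof.* Put $G_i=R_{s_i}A_{\ell_i}f$, and let $F_n(x)$ be the angular Fourier coefficients of $m^{-1}\sum G_i$. If $f$ has degree $k\ge1$ and $i\le i'$, Lemma 1 gives
$$|\langle|\partial|G_i,G_{i'}\rangle|\le\|\partial G_i\|_2\|G_{i'}\|_2\lesssim2^{(i-i')/2}\|f\|_2^2.$$
Hence $\sum_n|n|\,\|F_n\|_2^2\lesssim\|f\|_2^2/m$. All the operators commute with rotations of the Sphere, so different degrees contribute orthogonally and this bound holds for every $f$.

The supremum is at most $\sum_n|F_n(x)|$. The term $n=0$ has norm at most $\|f\|_2$. By Cauchy–Schwarz, the sum over $0<|n|\le\delta^{-2}$ has squared norm $O(m^{-1}\log(1/\delta)\|f\|_2^2)$. The multiplier of $R_{s_i}$ is at most $1/(|n|\delta)$ in modulus, so by Cauchy–Schwarz again the remaining sum has norm $O(\|f\|_2)$. ∎

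### B. The estimate

From now on all objects depend on an integer $N$ that tends to infinity along some sequence. We are given a cap $B$ of radius $N^{-o(1)}$. A statement holds for **most $x$** if it holds for all $x\in B$ outside a set of measure $o(\sigma(B))$.

**Theorem 1.** *Fix $\varepsilon>0$ and let $N^{1/4}\le J\le N$. For $J\le j\le4J$, let $Y_j$ be a harmonic of degree $j$ and let $|c_j|\le1$. Suppose that $S=\sum|Y_j|^2$ satisfies*
$$S\le N^5\ \text{everywhere},\qquad S(x)\le1\ \text{for most }x.$$
*If $0<r\le N^{-\varepsilon}J^{-1/2}$, then $a_r\big(|\sum c_jY_j|^2\big)(x)\le N^\varepsilon$ for most $x$.*

We keep these hypotheses for the rest of the section.

**Remark 1.** Let $r\le N^{-c}$ for a fixed $c>0$. Then $B(x,r)\subset B$ for most $x$. By Fubini's theorem, a property that holds at most points holds, for most $x$, on all but an $o(1)$ fraction of $B(x,r)$.

In particular, a bound $a_rS\lesssim\Lambda$ for most $x$ remains valid when $r$ is multiplied by a constant. Indeed, for most $x$ the new cap is covered by $O(1)$ caps of radius $r$ whose centres satisfy the bound.

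### C. Choice of the parameters

Fix $0<\gamma<1/100$, to be chosen at the end, and put
$$m=\lfloor\gamma\log_2N\rfloor,\qquad K=2^m\asymp N^\gamma.$$
Call $y$ *admissible* if $K/J\le y\le K^{-10}$. For such $y$ we use
$$w=\sqrt{y/J},\qquad p=\sqrt{Jy}=y/w,\qquad\rho=K^2w,\qquad\ell=y/K.$$

Implied constants may depend on $\gamma$, and $N$ is large. The integers $\kappa,C_1,C_2$ below are **absolute**. We will combine only $O_\gamma(1)$ statements about most $x$. Note that a set of measure $O(1/K)$ has measure $o(\sigma(B))$.

### D. Complex points

Every point of the quadric has the form
$$z(g,y)=x\cosh y+i\omega\sinh y,\qquad y\ge0.$$
We call $x$ its base and $y$ its *height*. Its Hermitian norm satisfies $|z|^2=\cosh2y$. Define
$$W(z)=W_y(g)=\sum_je^{-2jy}|Y_j(z(g,y))|^2.$$
Informally, this is the intensity of a beam of length $y$ and width $w$ passing through $x$ in direction $\omega$. Our first goal is to bound every beam that passes near a typical point.

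For a frame $g$, put $u_j(\zeta)=e^{ij\zeta}Y_j(x\cos\zeta+\omega\sin\zeta)$. This is a polynomial in $e^{i\zeta}$, and
$$u_j(t+iy)=e^{ijt}e^{-jy}Y_j(z(g_t,y)).\tag{4}$$

**Lemma 3.** *For $y>0$,*
$$\log W_y(g)\le\frac1\pi\int_{\mathbb R}\frac{y}{t^2+y^2}\log S(x_t)\,dt.$$
*In particular, $W\le N^5$ on the whole quadric.*

*Proof.* The function $\log\sum|u_j|^2$ is subharmonic and bounded above in the upper half-plane. It is therefore at most the Poisson integral of its boundary values. ∎

The next two Lemmas show that one large value of $W$ forces many others.

**Lemma 4.** *Suppose $K/(4J)\le y\le1$ and $W_y(x,\omega)\ge1$. Then there are $y'$ and $\omega'$ with*
$$0\le2y-y'\lesssim\frac{\log N}J,\qquad\angle(\omega,\omega')\lesssim\sqrt{\frac{\log N}{Jy}},\qquad W_{y'}(x,\omega')\ge2^{-\kappa}W_y(x,\omega).$$

*Proof.* Put $z=z(g,y)$, $z^*=x\sinh y+i\omega\cosh y$, $\nu=x\times\omega$, and
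$$z_\phi=z\cosh y+(z^*\cos\phi+i\nu\sin\phi)\sinh y,\qquad|\phi|\le\pi.$$
The vectors $z,-iz^*,\nu$ form a complex orthonormal basis, and harmonicity is preserved by complex orthogonal maps. The mean value formula for circles, continued to the radius $iy$, therefore gives
$$\frac1{2\pi}\int_{-\pi}^\pi Y_j(z_\phi)\,d\phi=L_j(\cosh y)Y_j(z).$$

By direct computation, $z_\phi$ has base $x$, its direction is within $|\phi|/2$ of $\omega$, and its height satisfies
$$\cosh y_\phi=\cosh2y-(1-\cos\phi)\sinh^2y.$$
Thus $2y-y_\phi\asymp y\phi^2$. By (3) and Minkowski's inequality,
$$W(z)^{1/2}\le C\sqrt{Jy}\int_{-\pi}^{\pi}e^{-cJy\phi^2}W(z_\phi)^{1/2}\,d\phi$$
with absolute constants. Since $W\le N^5$, the range $|\phi|\ge C'\sqrt{\log N/(Jy)}$ contributes at most $1/2$ when $C'$ is large. Some $\phi$ in the remaining range gives the required point. ∎

**Lemma 5.** *Let $z$ have base $x$ and height $y\in[K/(4J),1]$, and suppose $W(z)\ge K\Lambda$ with $\Lambda\ge1$. Let $O_\theta$ be the rotation through $\theta$ about a fixed axis. Assume one of the following:*

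1. *the axis is $x$ and $s=\sqrt{\log N/(Jy)}$;*
2. *the axis is arbitrary and $s=\sqrt{y/J}$.*

*Then $W(O_\theta z)>\Lambda$ on a subset of $[-s,s]$ of measure $\gtrsim s$.*

*Proof.* For a small $c=c(\gamma)$ and complex $|\zeta|\le cs$, the vector $d(\zeta)=O_\zeta z-z$ satisfies $|d(\zeta)|^2\le y\log K/(4J)$ in both cases. Since $\operatorname{arccosh}$ is concave, the height of $O_\zeta z$ is at most the harmonic function
$$h(\zeta)=y+\frac{\operatorname{Re}(d(\zeta)\cdot\bar z)}{\sinh2y}+\frac{\log K}{16J}.$$
Hence
$$V(\zeta)=\log\sum_je^{-2jh(\zeta)}|Y_j(O_\zeta z)|^2-\log\Lambda$$
is subharmonic. It satisfies $V(\zeta)\le\log(W(O_\zeta z)/\Lambda)\le5\log N$ and $V(0)\ge\frac12\log K$.

Rescale to the unit disc and divide by $5\log N$, so that $V\le1$ and $V(0)\ge\gamma/11$. Let $I=\{\theta\in(-1,1):V(\theta)>0\}$. On each half-disc, $V$ is at most the harmonic measure of the semicircle plus the Poisson integral of $1_I$.

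On the circle $|\zeta|=t$ the first term is $O(t)$. The second is at most $\min(1,|I|/|\operatorname{Im}\zeta|)$, so for fixed $t$ its mean tends to zero with $|I|$. Take $t$ small in terms of $\gamma$. The submean inequality then forces $|I|\gtrsim1$. ∎

**Lemma 6.** *Let $y$ be admissible and $C_1=9\kappa+3$. For most $x$, we have $W_y\le K^{C_1}$ on all frames based in $B(x,K^3w)$.*

*Proof.* Put $\hat y=K^8y\le K^{-2}$. We first show that most $x$ satisfy
$$W_{y'}(x,\omega)\le K^{\kappa+2}\quad\text{for all }\omega\text{ and all }y'\in[\hat y/2,\hat y].\tag{5}$$

Suppose (5) fails at $x$. Applying Lemma 4 repeatedly, we obtain for $1\le i\le m$ heights $y_i\in[2^{i-2}\hat y,2^i\hat y]$ and directions $\omega_i$ with $W_{y_i}(x,\omega_i)\ge K^2$. The numbers $s_i=\sqrt{\log N/(J2^i\hat y)}$ decrease geometrically, so $\angle(\omega_i,\omega_m)\lesssim s_i$. By Lemma 5(1), $W_{y_i}(x,\omega)>K$ on a set of directions of measure $\gtrsim s_i$ within $O(s_i)$ of $\omega_m$.

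For each such direction, Lemma 3 shows that $\{t:S(x_t)>1\}$ has Poisson measure at least $\gamma/6$ at height $y_i$. If $C=C(\gamma)$ is large, half of this measure lies in $|t|\le\ell_i:=C2^i\hat y$. Let $E=B\cap\{S>1\}$. Provided $B(x,C/K)\subset B$, we obtain
$$R_{C's_i}A_{\ell_i}1_E(x,\omega_m)\gtrsim1\qquad(1\le i\le m).$$
Apply Lemma 2 with $\delta=1/N$. Since $m\asymp\log N$, such points $x$ have measure $O(\sigma(E))=o(\sigma(B))$. This proves (5) for most $x$.

Now suppose $W_y(x',\omega)>K^{C_1}$ with $x'\in B(x,K^3w)$. After $8m$ applications of Lemma 4, we have $W\ge K^{\kappa+3}$ at a point with base $x'$ and height $y'\in[\hat y/2,\hat y]$. Apply Lemma 5(2) to every axis orthogonal to $x'$. It shows that (5) fails on a fraction $\gtrsim1$ of every diameter of $B(x',\sqrt{y'/J})$, and hence on a fraction $\gtrsim1$ of $B(x,2K^4w)$. By Remark 1, this is impossible for most $x$. ∎

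### E. Returning to the real Sphere

**Lemma 7.** *Let $y$ be admissible, let $U$ be measurable, and let $U^+$ be its $Kw$-neighbourhood. Then*
$$p\int_{\Omega_U}W_y\lesssim\int_{U^+}S+N^{-20},\qquad\int_US\lesssim p\int_{\Omega_{U^+}}W_y+N^{-20}.\tag{6}$$
*Moreover, there are numbers $b_j=O(1)$ such that*
$$\int_U\Big|\sum c_jY_j\Big|^2\lesssim p\int_{\Omega_{U^+}}\Big|\sum b_je^{-jy}Y_j(z(g,y))\Big|^2dg+N^{-20}.\tag{7}$$

*Proof.* Let $M=M(\gamma)$ be a large integer and $j^*=j+1/2$. Define $T:L^2(\mathbb S^2)\to L^2(\Omega)$ by
$$Tf(g)=\sum_{j\ge0}\tau_je^{-jy}(\Pi_jf)(z(g,y)),\qquad\tau_j=e^{-y/2}(j^*/J)^Me^{-j^*/J}.$$
By (1) and (3), $T^*T$ acts in degree $j$ as the scalar
$$\lambda_j=\tau_j^2e^{-2jy}L_j(\cosh2y)\asymp\tau_j^2(1+jy)^{-1/2}.$$
Therefore $\|T\|^2\lesssim1/p$. For $J\le j\le4J$ we have $\tau_j\asymp1$ and $\lambda_j\asymp1/p$.

We claim that $T$ is local. The maximum principle, used as in Lemma 3, gives $|L_j(z\cdot x')|\le e^{jy}$ for $z=z(g,y)$ and $x'\in\mathbb S^2$. So the Legendre generating function converges, and the kernel of $T$ equals
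$$2J^{-M}(-\partial_s)^{M+1}(2\cosh s-2z\cdot x')^{-1/2}\quad\text{at }s=y+1/J.$$

If $\operatorname{dist}(x,x')\ge Kw$, then $\cosh y-\operatorname{Re}(z\cdot x')\gtrsim K^2w^2$. On the complex disc of radius $K/J$ about $y+1/J$ we have $|\cosh s-\cosh y|\lesssim Kw^2$. The function being differentiated is thus holomorphic and $O(J)$ on this disc. Cauchy's estimate bounds the kernel by $O(J^2K^{-M})$, which is $O(N^{-50})$ for large $M$.

It follows that $TY_j=T(1_{U^+}Y_j)+O(N^{-40})$ on $\Omega_U$. Summing the squared norms gives the first inequality in (6).

Likewise, on $U$,
$$Y_j=\lambda_j^{-1}T^*TY_j=\lambda_j^{-1}T^*(1_{\Omega_{U^+}}TY_j)+O(N^{-40}).$$
Summing the squared norms gives the second inequality in (6). Summing first with the coefficients $c_j$ gives (7), with $b_j=c_j\tau_j/(p\lambda_j)$. ∎

### F. Enlarging the scale

Lemma 6 bounds individual beams, but about $p$ beams pass through each point. We now bound their total intensity.

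The functions $u_j$ are bounded by $N^{5/2}$ in the upper half-plane, and $\ell=y/K$. So for some $D=D(\gamma)$, their Taylor polynomials $q_j$ of degree $D$ satisfy
$$u_j(t+iy)=q_j(t)+O(N^{-30}),\qquad W_y(g_t)=Q_g(t)+O(N^{-20})\qquad(|t|\le2\ell),\tag{8}$$
where $Q_g=\sum|q_j|^2$ is a polynomial of degree at most $2D$ in the real variable $t$. We call $\{x_t:|t|\le\ell\}$ the *arc* of $g$.

**Lemma 8.** *Let $y$ be admissible, and suppose $a_\rho S\lesssim\Lambda$ for most $x$, where $\Lambda\ge1$. There is a function $W^*\ge N^{-10}$ on $\Omega$ with*
$$W^*\lesssim K^{C_1+1},\qquad\int W^*\lesssim K\Lambda/p,$$
*such that most $x$ have the following property:*
$$\sup_{|t|\le\ell}Q_g(t)\lesssim W^*(g)\quad\text{for every }g\text{ whose arc meets }B(x,3\rho).\tag{9}$$

*Proof.* Let $G$ be the set of $x\in B$ that satisfy the conclusion of Lemma 6 and $a_{7\rho}S(x)\lesssim\Lambda$. By Remark 1 it contains most points. Let $U$ be its $5\rho$-neighbourhood.

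Then $W_y\le K^{C_1}$ on $\Omega_U$. Also, $U^+$ is covered by $O(\rho^{-2})$ caps of radius $7\rho$ centred in $G$, so (6) gives $\int_{\Omega_U}W_y\lesssim\Lambda/p$. Hence
$$W^*(g)=N^{-10}+\frac K\ell\int_{-2\ell}^{2\ell}1_U(x_t)W_y(g_t)\,dt$$
satisfies the two stated bounds.

Put $\tau=\gamma/(2D+1)$. Apply Lemma 2 to $1_{B\setminus G}$, with dyadic lengths between $\ell N^{-\tau}$ and $\ell$, and with all $s_i=1/N\le\rho$. There are $\asymp\log N$ lengths. So for most $x$, every direction is within $1/N$ of one in which a geodesic segment centred at $x$, of half-length between $\ell N^{-\tau}$ and $\ell$, lies at least half in $G$.

Any frame based in $B(x,3\rho)$ is obtained from a frame at $x$ by a rotation that moves all points by at most $3\rho$. Consequently, if the arc of $g$ meets $B(x,3\rho)$, the set $I$ of times $|t|\le2\ell$ at which $g_t$ is based in $U$ has measure at least $\ell N^{-\tau}$.

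Remez's inequality states that the maximum modulus of a polynomial of degree $n$ on an interval is at most $(4/\theta)^n$ times its supremum on any subset of relative measure $\theta$. Apply it on the part of $I$ where $Q_g$ is at most twice its mean over $I$. By (8),
$$\sup_{|t|\le2\ell}Q_g\lesssim N^{\tau(2D+1)}\ell^{-1}\int_IQ_g\lesssim W^*(g).\qquad∎$$

The essential feature of the next Lemma is that the exponent does not increase when the radius does.

**Lemma 9.** *Let $y$ be admissible and $C_2=C_1+7$. If $a_{Kw}S\lesssim K^{C_2}$ for most $x$, then $a_{K^2w}S\lesssim K^{C_2}$ for most $x$.*

*Proof.* Suppose $a_\rho S\lesssim\Lambda$ for most $x$, where $\Lambda\ge K^{C_2+1}$. We show that $\Lambda$ can be replaced by $\Lambda/K$. Starting from a power of $K$ that exceeds $N^5$, boundedly many repetitions then prove the Lemma.

Let $Z$ be the set of $x\in B$ that satisfy (9), $a_{2Kw}S(x)\lesssim K^{C_2}$, and $a_{2\rho}S(x)>C\Lambda/K$. It suffices to prove $\sigma(Z)\lesssim1/K$ for a large constant $C$.

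Put $H(x)=p\int W_y(x,\omega)\,d\omega$. By (6),
$$a_{2\rho}S\lesssim a_{3\rho}H+1,\qquad a_{Kw}H\lesssim a_{2Kw}S+1.$$
For large $C$, therefore, $(a_{3\rho}-a_{Kw})H\ge\Lambda/K$ on $Z$. Let $\phi=(a_{3\rho}-a_{Kw})1_Z$. The averages are self-adjoint and the flow preserves $dg$, so
$$\frac\Lambda K\sigma(Z)\le\int H\phi=\frac p2\int_\Omega\int_{-1}^1W_y(g_{\ell u})\phi(x_{\ell u})\,du\,dg.$$

The inner integral vanishes unless the arc of $g$ meets the $3\rho$-neighbourhood of $Z$. In that case, by (9), the coefficients of the polynomial $Q_g(\ell u)$ are $O(W^*(g))$. Writing $\beta_n(u)=u^n$ and using (8), we get
$$\frac\Lambda K\sigma(Z)\lesssim p\,\|W^*\|_2\sum_{n\le2D}\|A_\ell^{\beta_n}\phi\|_2+N^{-19}.\tag{10}$$

Lemma 8 gives $\|W^*\|_2^2\lesssim K^{C_1+2}\Lambda/p$. By (2), $|L_k(\cos t)-1|\le k|t|$, so $\|\Pi_k\phi\|_2\lesssim\min(1,k\rho)\|\Pi_k1_Z\|_2$. Lemma 1 and orthogonality now give
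$$\|A^{\beta_n}_\ell\phi\|_2^2\lesssim\frac\rho\ell\,\sigma(Z)=\frac{K^3}p\,\sigma(Z).$$
The factors $p$ cancel in (10), and we conclude that
$$\sigma(Z)\lesssim K^{C_1+7}/\Lambda+N^{-19}\lesssim1/K.\qquad∎$$

*Proof of Theorem 1.* Start with $y=K/J$. Here $p=K^{1/2}$, so Lemma 6 and (6) give $a_{Kw}S\lesssim K^{C_1+1}$ for most $x$.

Replacing $y$ by $K^2y$ multiplies $w$ by $K$. We may therefore apply Lemma 9 successively to $y=K/J,\,K^3/J,\dots$, up to the last admissible value. This takes $O(1/\gamma)$ steps. For the last value,
$$y>K^{-12},\qquad\ell>K^{-13},\qquad\rho>K^{-4}J^{-1/2},$$
and $a_\rho S\lesssim K^{C_2}$ for most $x$.

Apply Lemma 8 with $\Lambda=K^{C_2}$. Let $Z$ be the set of $x\in B$ satisfying (9), and let $U$ be its $2\rho$-neighbourhood. Let $F(g)$ be the sum on the right of (7). By (4) and (8),
$$F(g_t)=\sum_jb_je^{-ijt}q_j(t)+O(N^{-20})\qquad(|t|\le\ell).$$

Write $q_j(t)=\sum_{n\le D}q_{j,n}(t/\ell)^n$. Equivalence of norms on polynomials of degree $D$ gives
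$$\sum_{j,n}|q_{j,n}|^2\lesssim\ell^{-1}\int_{-\ell}^\ell Q_g.$$
Apply Parseval's identity on $[-\pi,\pi]$ separately for each $n$. Whenever the arc of $g$ meets $U^+$, (9) yields
$$\int_{-\ell}^\ell|F(g_t)|^2dt\lesssim W^*(g).$$
By (7) and the invariance of $dg$,
$$\int_U\Big|\sum c_jY_j\Big|^2\lesssim\frac p\ell\int W^*+N^{-20}\lesssim K^{C_2+14}.$$

Choose $\gamma\le\varepsilon/(C_2+15)$, so that $r\le\rho$. The integral of $a_r(|\sum c_jY_j|^2)$ over $Z$ is then $O(K^{C_2+14})$. This function is therefore at most $K^{C_2+15}\le N^\varepsilon$ on $Z$, outside a set of measure $O(1/K)$. Since $Z$ contains most points, the proof is complete. ∎

## III. An application to directed Discrepancy

### A. A positive proportion of directions

**Theorem 2.** *For every $\varepsilon>0$ there is $\eta>0$ with the following property. For every set $P$ of $N\ge1/\eta$ points on $\mathbb S^2$ and every cap $B$ of radius at least $N^{-\eta}$,*
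$$\sigma\{v\in B:\mathrm{Dis}_v(P)\ge N^{-3/4-\varepsilon}\}\ge\eta\,\sigma(B).$$

*Proof.* We may assume $\varepsilon\le1/100$. If no $\eta$ works, there are sets $P$ with $N\to\infty$, and caps $B$ of radius $N^{-o(1)}$, such that
$$\Delta_v:=N\,\mathrm{Dis}_v(P)\le N^{1/4-\varepsilon}\quad\text{for most }v.$$

*Step 1: from Discrepancy to harmonics.* Put
$$Y_j(v)=(2j+1)\sum_{\xi\in P}L_j(\xi\cdot v),\qquad F_v(h)=|\{\xi\in P:\xi\cdot v\ge h\}|-N\frac{1-h}2.$$
For $j\ge1$, Fubini's theorem gives $Y_j(v)=(2j+1)\int_{-1}^1F_vL_j'\,dh$. The $L_j'$ are orthogonal for the weight $1-h^2$, with squared norms $2j(j+1)/(2j+1)$. By Bessel's inequality,
$$\sum_{j\ge1}\frac{Y_j(v)^2}{j^3}\lesssim\int_{-1}^1\frac{F_v(h)^2}{1-h^2}\,dh.$$

Outside a set of measure $O(1/N)$, both $v$ and $-v$ are at distance at least $1/N$ from $P$. Then $|F_v(h)|=N(1-|h|)/2$ for $|h|>\cos(1/N)$, and the integral is $O(\Delta_v^2\log N+1)$.

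Let $r=N^{-3/10}$, and choose powers of two
$$J_0\asymp N^{3/10+\varepsilon/8},\qquad J_1\asymp N^{1/2+\varepsilon/2}.$$
For most $v$ and all $J\in[J_0,J_1]$,
$$\sum_{J\le j\le4J}Y_j(v)^2\le N^{2-\varepsilon/4}.$$
The same sum is $O(J^3N^2)$ everywhere, and hence at most $N^5$.

*Step 2: choice of a centre.* Fix a smooth $\chi:[0,\infty)\to[0,1]$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Put $f_J=\sum_{j\ge0}\chi(j/J)Y_j$. The difference $f_{2J}-f_J$ involves only degrees in $[J,4J]$.

Apply Theorem 1, with $\varepsilon/4$ in place of $\varepsilon$, to the harmonics $Y_j/N^{1-\varepsilon/8}$. For most $x$ it gives
$$a_r\big(|f_{2J}-f_J|^2\big)(x)\le N^2.\tag{11}$$
The choice of $J=J(N)\in[J_0,J_1]$ was arbitrary, so the exceptional measure is $o(\sigma(B))$ uniformly in $J$. By Markov's inequality, we can fix a point $x$ with $\Delta_x\le N^{1/4}$ at which (11) fails for only $o(\log N)$ of the powers of two in $[J_0,J_1]$.

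*Step 3: the exceptional frequencies.* Let $\mu=\sum_{\xi\in P}\delta_\xi$. Then $f_J=k_J*\mu$, where $k_J=\sum\chi(j/J)(2j+1)L_j$. We use the standard localization estimate [11, §2.6]: for every fixed $M$, at geodesic distance $d$,
$$|k_J|\lesssim\Psi_J:=J^2(1+Jd)^{-M}.$$

The kernel $\Phi=J^{-2}k_{J/4}^2$ is nonnegative and has degree at most $J$. It satisfies $\Phi\lesssim\Psi_J$, and $\Phi\gtrsim J^2$ for $d\le c/J$. For $M>2$ it follows that $\Psi_J*\Phi\asymp\Psi_J$. Since $\Phi*\mu=\Phi*f_J$ and $\mu\ge0$,
$$|f_J|+|f_{2J}|\lesssim\Psi_J*\mu\lesssim\Psi_J*|f_J|.\tag{12}$$

Set $r_{J_0}=r$ and $r_{2J}=r_J-r/(2\log_2N)$. These radii are at least $r/2$ for $J\le2J_1$. Define
$$I_J=r^{-1}\|f_J\|_{L^2(B(x,r_J))}.$$
We have $J(r_J-r_{2J})\ge N^{\varepsilon/10}$, so for large $M=M(\varepsilon)$ the kernel $\Psi_J$ is $O(N^{-10})$ beyond distance $r_J-r_{2J}$. Also $\|\Psi_J\|_1\lesssim1$ and $|f_J|\lesssim N^3$. Thus (12) gives
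$$I_{2J}\lesssim r^{-1}\|\Psi_J*\mu\|_{L^2(B(x,r_{2J}))}\lesssim I_J+1.\tag{13}$$
When (11) holds, we have the better bound $I_{2J}\le I_J+O(N)$.

*Step 4: the contradiction.* Since $\Delta_x\le N^{1/4}=o(Nr^2)$, the caps $B(x,r/4)$ and $B(x,2r)$ each contain $\asymp Nr^2$ points. As $\|\Psi_J\|_2\lesssim J$, the triangle inequality gives
$$I_{J_0}\lesssim NrJ_0\asymp N^{1+\varepsilon/8}.$$
On the way from $J_0$ to $J_1$, the constant factor in (13) is lost only $o(\log N)$ times. Hence
$$I_{J_1}\le N^{1+\varepsilon/8+o(1)}.$$

On the other hand, expand $(\Psi_{J_1}*\mu)^2$ and discard the off-diagonal terms, which are nonnegative. Each point of $P$ in $B(x,r/4)$ contributes $\gtrsim J_1^2$ to the integral over $B(x,r/2)$. By (13),
$$I_{J_1}+1\gtrsim\sqrt N\,J_1\asymp N^{1+\varepsilon/2}.$$
The two bounds are incompatible for large $N$. ∎

### B. Almost every direction

**Theorem 3.** *Let $P_1,P_2,\dots$ be arbitrary point sets on $\mathbb S^2$ with sizes $N_n\to\infty$. For almost every $v$,*
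$$\limsup_{n\to\infty}N_n^{3/4+\varepsilon}\,\mathrm{Dis}_v(P_n)=\infty\qquad\text{for every }\varepsilon>0.$$

*Proof.* Fix $\varepsilon$ and $n_0$, and let
$$G=\{v:\mathrm{Dis}_v(P_n)<N_n^{-3/4-\varepsilon}\text{ for all }n\ge n_0\}.$$
This set is Borel, since the supremum in Definition 1 can be restricted to rational $h$. For any fixed cap $B$, Theorem 2 with $n$ large gives $\sigma(G\cap B)\le(1-\eta)\sigma(B)$. Here $\eta$ does not depend on $B$, so $\sigma(G)=0$ by Lebesgue's density theorem.

Discard these null sets for all $n_0$ and all rational $\varepsilon>0$. For any remaining $v$ and any given $\varepsilon$, the conclusion follows by using a smaller rational exponent. ∎

**Remark 2.** Beck's upper bound shows that $3/4$ cannot be replaced by a smaller number in Theorem 2 or Theorem 3. Nor can "almost every" be replaced by "every", because points with equally spaced heights along a given $v$ have $\mathrm{Dis}_v\le1/N$.

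**Remark 3.** Theorem 3 applies to the initial segments of any infinite sequence $(\xi_n)$ on the Sphere. For almost every $v$, the projected sequence $(1+\xi_n\cdot v)/2$ in $[0,1]$ has star discrepancy at least $N^{-3/4-\varepsilon}$ for infinitely many $N$. The best sequences in $[0,1]$ achieve $O(\log N/N)$.

**Remark 4.** One directed Discrepancy can be computed by sorting $N$ projections. By Theorem 2, for $N\ge1/\eta$, testing $\lceil\eta^{-1}\log(1/\delta)\rceil$ independent uniform directions finds a cap of Discrepancy at least $N^{-3/4-\varepsilon}$ with probability at least $1-\delta$. The number of directions does not depend on $N$. For fixed $\varepsilon$ and $\delta$, the cost is $O(N\log N)$ arithmetic operations.

## IV. Conclusion

The irregularity that Beck's theorem forces on a spherical point set cannot be confined to a vanishing proportion of directions. Along any sequence of point sets, it is visible infinitely often from almost every fixed centre, with the optimal exponent.

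The proof gives no explicit value of $\eta(\varepsilon)$, and it does not decide whether the proportion in Theorem 2 tends to $1$ as $N\to\infty$. It is also confined to $\mathbb S^2$, because Lemma 2 uses the fact that the directions at a point form a circle.

## References

[1] R. Alexander, Geometric methods in the study of irregularities of distribution, *Combinatorica* 10 (1990).

[2] M. Bakhshizadeh, A. Kamalinejad, M. Latifi, A practical algorithm to calculate Cap Discrepancy, arXiv:2010.10454.

[3] J. Beck, Sums of distances between points on a sphere: an application of the theory of irregularities of distribution to discrete geometry, *Mathematika* 31 (1984).

[4] J. Beck, Some upper bounds in the theory of irregularities of distribution, *Acta Arith.* 43 (1984).

[5] J. Beck, W. W. L. Chen, Irregularities of point distribution relative to half-planes I, *Mathematika* 40 (1993).

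[6] C. Beltrán, J. Marzo, J. Ortega-Cerdà, A set of points with optimal $L^2$ spherical cap discrepancy, arXiv:2609.27708.

[7] D. Bilyk, J. S. Brauchart, On the lower bounds for the spherical cap discrepancy, arXiv:2502.15984.

[8] D. Bilyk, M. Mastrianni, S. Steinerberger, Single radius spherical cap discrepancy via gegenbadly approximable numbers, arXiv:2308.00694.

[9] L. Brandolini, B. Gariboldi, G. Gigante, A. Monguzzi, Single radius spherical cap discrepancy on compact two-point homogeneous spaces, arXiv:2406.03830.

[10] A. Córdoba, The Kakeya maximal function and the spherical summation multipliers, *Amer. J. Math.* 99 (1977).

[11] F. Dai, Y. Xu, *Approximation Theory and Harmonic Analysis on Spheres and Balls*, Springer, 2013.

[12] F. Golse, P.-L. Lions, B. Perthame, R. Sentis, Regularity of the moments of the solution of a transport equation, *J. Funct. Anal.* 76 (1988).

[13] L. Guth, D. Maldague, H. Wang, Improved decoupling for the parabola, *J. Eur. Math. Soc.* 26 (2024).

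[14] A. Hinrichs, A sharp distributional lower bound for planar discrepancy, arXiv:2610.33085.

[15] H. L. Montgomery, *Ten Lectures on the Interface between Analytic Number Theory and Harmonic Analysis*, AMS, 1994.

[16] R. Tijdeman, G. Wagner, A sequence has almost nowhere small discrepancy, *Monatsh. Math.* 90 (1980).

[17] S. Zelditch, Ergodicity and intersections of nodal sets and geodesics on real analytic surfaces, *J. Differential Geom.* 96 (2014).
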